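# Independence and 2-monotonicity: the cost of keeping the marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2-monotone product of lower probabilities is a 2-monotone joint model that has exactly the given marginals and outer-approximates their strong product. Such models have been proposed as cheap substitutes for the usual independence notions. One can always look for one by solving a linear program with an unknown for each event of the product space. This paper shows, without any unproved complexity assumption, that this method is optimal in the worst case among deterministic algorithms, up to the constant in the exponent.

For two 2-monotone marginals on finite spaces $\mathcal X$ and $\mathcal Y$, given as full tables, deciding whether a product exists requires time exponential in $|\mathcal X|\cdot|\mathcal Y|$. So does evaluating a product on a single event, to $O(|\mathcal X||\mathcal Y|)$ binary digits, when existence is guaranteed. For any fixed number $N\ge2$ of marginals and input length $\ell$, the existence problem is complete for deterministic time $2^{O(\log^N\ell)}$. The same results hold for tensor products of polymatroids.

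**Keywords:** lower probabilities, independence, outer approximation, polymatroids, computational complexity

## 1. Introduction

The main attraction of 2-monotone lower probabilities is that inferences with them are cheap. This advantage is fragile in multivariate problems: Destercke [6] showed that strong independence, epistemic irrelevance and epistemic independence all fail to preserve 2-monotonicity. He therefore asked for an easily built joint model that is 2-monotone, keeps the marginals and is conservative. We call a model with these three properties a *2-monotone product*.

His candidate, Möbius independence, is described by at most $2^{|\mathcal X|+|\mathcal Y|}$ numbers. He contrasts it with approximations found by linear programming, as in [4, 13], which involve all $2^{|\mathcal X|\cdot|\mathcal Y|}$ events. However, Möbius independence is not always 2-monotone (Example 1). The question is then whether some other construction can achieve the smaller cost.

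The closest earlier results come from matroid theory. Las Vergnas [12] found two matroids with no tensor product. Bérczi et al. [2] extended this obstruction to polymatroids, and showed that it disappears when one factor corresponds to a belief function. The obstruction implies that a 2-monotone product need not exist. It leaves open that existence is easy to recognise, or that a product is easy to evaluate whenever there is one. It is shown in [3] that a connected matroid has iterated tensor products of every length with the uniform matroid $U_{2,3}$ exactly when it is representable over a skew field, which is an undecidable property. That result concerns unboundedly many factors. To our knowledge, no complexity lower bound was known for a fixed number of factors.

We prove that the exponent $|\mathcal X|\cdot|\mathcal Y|$ cannot be avoided by deterministic algorithms, even when the marginals are given as full tables and one of them is a pari-mutuel model. This holds for deciding existence (Theorem 1), and for evaluating a product to sufficient precision when one is known to exist (Theorem 2). In the worst case, a 2-monotone product is therefore provably more expensive to evaluate than the strong and epistemic models it was meant to replace. Both theorems extend, with matching upper bounds, to any fixed number of variables.

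The argument has two parts. Section 3 shows that a product with a pari-mutuel model must measure a kind of common information among events of the other marginal. Section 4 builds a marginal for which this measure has to solve a game. The lower bounds follow in Section 5, and Section 6 illustrates the construction with marginals whose products all have very many focal sets. Section 2 gathers the required background.

## 2. Preliminaries

All spaces are finite and have at least two elements. Logarithms are in base 2.

### 2.1. Lower probabilities and rank functions

A *rank function* (or polymatroid) on $\mathcal Y$ is a non-decreasing submodular function $g:2^{\mathcal Y}\to\mathbb R$ with $g(\emptyset)=0$. A lower probability $\underline P$ is 2-monotone exactly when its upper probability $\overline P(A)=1-\underline P(A^c)$ is a rank function. We specify a 2-monotone model by any positive multiple $g$ of $\overline P$.

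The extreme points of its credal set are obtained by ordering $\mathcal Y$ as $y_1,y_2,\dots$ and setting [15]

$$p(y_k)=\frac{g(\{y_1,\dots,y_k\})-g(\{y_1,\dots,y_{k-1}\})}{g(\mathcal Y)}.\tag{1}$$

Its Möbius inverse $m$ is defined by $\underline P(A)=\sum_{S\subseteq A}m(S)$, and $S$ is *focal* if $m(S)\ne0$.

We often write unions by juxtaposition and omit the braces of singletons. Rank functions satisfy

$$g(AZ)-g(A)\ge g(BZ)-g(B)\qquad\text{whenever }A\subseteq B.\tag{2}$$

Put
$$I(A;B\mid C)=g(AC)+g(BC)-g(ABC)-g(C),$$
omitting $C$ when it is empty.

Disjoint sets $B_1,\dots,B_k$ are *skew* if $g(\bigcup B_i)=\sum g(B_i)$. Subsets $A_i\subseteq B_i$ of skew sets are skew. Indeed, enlarging them one at a time and using (2) gives $g(\bigcup B_i)-g(\bigcup A_i)\le\sum(g(B_i)-g(A_i))$. Hence $g(\bigcup A_i)\ge\sum g(A_i)$, and the reverse inequality is subadditivity.

A rank function is *linear* if $g(A)=\dim\sum_{y\in A}U_y$ for some subspaces $U_y$ of a finite-dimensional real vector space. An example is
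$$u_k(A)=\min\{|A|,k\}\qquad\text{on }\{0,\dots,k\},$$
represented by a basis of $\mathbb R^k$ and the sum of its vectors. This is a *pari-mutuel model*, whose credal set is given by the probability intervals $[0,1/k]$.

### 2.2. 2-monotone products

Let $\underline P_1,\dots,\underline P_N$ be 2-monotone lower probabilities on $\mathcal X_1,\dots,\mathcal X_N$, and let $\Omega=\prod\mathcal X_i$. The strong product $\underline P_{SI}$ is the lower envelope of the products $p_1\otimes\dots\otimes p_N$ of extreme points of the marginal credal sets.

For two variables, the epistemic irrelevance model $\underline P_{X\not\to Y}$ is the lower envelope of the distributions $p(x)q_x(y)$, where the extreme point $q_x$ may depend on $x$. Epistemic independence corresponds to the intersection of the credal sets of $\underline P_{X\not\to Y}$ and $\underline P_{Y\not\to X}$.

**Definition 1.** A *2-monotone product* of $\underline P_1,\dots,\underline P_N$ is a 2-monotone lower probability $\underline P$ on $\Omega$ that has these marginals and satisfies $\underline P(E)\le\underline P_{SI}(E)$ for all $E\subseteq\Omega$.

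**Example 1.** Take both marginals equal to $u_2$. Their Möbius inverse is $1/2$ on each pair and $-1/2$ on the whole space. Möbius independence $\underline P_{MI}$ gives mass $m(S)m(T)$ to $S\times T$. For $A=\Omega\setminus\{(0,0),(1,1)\}$ and $B=\Omega\setminus\{(2,2)\}$, we get
$$\underline P_{MI}(A)+\underline P_{MI}(B)=\tfrac12+\tfrac34>1+0=\underline P_{MI}(A\cup B)+\underline P_{MI}(A\cap B).$$
So $\underline P_{MI}$ is not 2-monotone, contrary to [6, Proposition 3]. The proof given there factorises a sum over the rectangles contained in an event, which is not valid for general events.

The next proposition relates Definition 1 to tensor products. Its second part uses the classical linear construction.

**Proposition 1.**

(a) *Every 2-monotone product satisfies*
$$\overline P(A_1\times\dots\times A_N)=\prod_i\overline P_i(A_i).\tag{3}$$

(b) *Marginals specified by linear rank functions have a 2-monotone product. For $N=2$, it can be chosen to outer-approximate both $\underline P_{X\not\to Y}$ and $\underline P_{Y\not\to X}$.*

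*Proof.* (a) Choose extreme points with $p_i(A_i)=\overline P_i(A_i)$. The function $\overline P-\bigotimes p_i$ is non-negative and submodular, so the family of events on which it vanishes is closed under intersection. This family contains the cylinder over each $A_i$.

(b) Let the subspaces $U^i_x$ represent the $i$th rank function $g_i$, and put
$$h(E)=\dim\sum_{\omega\in E}U^1_{\omega_1}\otimes\dots\otimes U^N_{\omega_N}.$$
This rank function satisfies $h(\prod A_i)=\prod g_i(A_i)$, so the model it specifies has the required marginals.

Let $p_i$ be an extreme point. By (1), the space $\sum_xU^i_x$ has a basis formed by taking $g_i(\mathcal X_i)p_i(x)$ vectors from each $U^i_x$. The tensor products of these basis vectors are linearly independent. Counting those attached to points of $E$ gives $h(E)/h(\Omega)\ge(\bigotimes p_i)(E)$.

For $N=2$, the tensor products remain independent if the basis of the second space depends on the basis vector of the first, or conversely. This gives the last assertion. ∎

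A rank function satisfying (3) is a *tensor product* in the sense of [2, 3]. By [3, Theorem 7.1], a rank function that has a tensor product with $u_2$ satisfies Ingleton's inequality, which the Vámos matroid violates. Hence $N-1$ copies of $u_2$ and the Vámos matroid have no tensor product, and no 2-monotone product. We call this the *negative instance*.

### 2.3. Measuring the cost

Each marginal is given as the table of its values on all events, written as fractions in binary. The total length of the input is $\ell$. Thus $|\mathcal X_i|\le\log\ell$ and $|\Omega|\le\log^N\ell$. For two variables, a cost of $2^{O(|\mathcal X|+|\mathcal Y|)}$ is polynomial in $\ell$.

Algorithms are deterministic multitape Turing machines. Let $\mathsf T_N$ be the class of languages decidable in time $2^{O(\log^N|w|)}$ on input $w$. We use three classical results.

- Rational linear programs can be solved in time polynomial in their size [10].
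- For $s(|w|)\ge\log|w|$, alternating space $O(s)$ equals deterministic time $2^{O(s)}$ [5].
- By the time hierarchy theorem [7], for $N\ge2$ some language of $\mathsf T_N$ cannot be decided in time $O(2^{\log^N|w|})$.

## 3. The case of pari-mutuel marginals

Let $\mathcal X=\{0,\dots,n\}$, let $g$ be a rank function on $\mathcal Y$, and let $h$ be a rank function on $\mathcal X\times\mathcal Y$ such that
$$h(A\times B)=\min\{|A|,n\}\,g(B).\tag{4}$$
By Proposition 1, every 2-monotone product of $u_n$ and $g$ gives such a function, namely $h=n\,g(\mathcal Y)\overline P$.

For an event $E$ with sections $E_x=\{y:(x,y)\in E\}$, define
$$c(E)=\sum_{x=0}^ng(E_x)-h(E).\tag{5}$$
In the linear construction, $c(E)$ is the dimension of the intersection of the subspaces spanned by the sections. The idea that a tensor product with $u_2$ supplies such common information is found in [3, 14]. We need the following rules, which hold for every $h$ satisfying (4).

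**Proposition 2.**

(a) *If some section of $E$ is empty, then $c(E)=0$. Also, $c(\mathcal X\times B)=g(B)$.*

(b) *For $x\ne x'$ and $Z\subseteq\mathcal Y$,*
$$0\le c(E\cup(\{x\}\times Z))-c(E)\le I(Z;E_{x'}\mid E_x).$$
*In particular, $c$ is non-decreasing and non-negative.*

(c) *If $B_1,\dots,B_k$ are skew for $g$ and $E\subseteq\mathcal X\times\bigcup B_i$, then $c(E)=\sum_ic(E\cap(\mathcal X\times B_i))$.*

*Proof.* (a) By (4), any $n$ of the sets $\{x\}\times\mathcal Y$ are skew for $h$. So are their subsets, which gives the first claim. The second is immediate from (4).

(b) Let $\Delta=h(E\cup(\{x\}\times Z))-h(E)$. Comparing $E$ with its subset $\{x\}\times E_x$ in (2) gives $\Delta\le g(E_xZ)-g(E_x)$. This is the left inequality.

For the right one, put $A=\mathcal X\setminus\{x,x'\}$, $B=E_xE_{x'}$ and $G=(A\times\mathcal Y)\cup(\mathcal X\times B)$. Then $E\subseteq G$. Submodularity and (4) give
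$$h(G)\le(n-1)g(\mathcal Y)+g(B).$$
Dropping the section at $x'$ and using (a) gives
$$h(G\cup(\{x\}\times Z))\ge(n-1)g(\mathcal Y)+g(BZ).$$
By (2), $\Delta\ge g(BZ)-g(B)$, as required.

(c) The sets $\mathcal X\times B_i$ are skew for $h$. Hence every term of (5) splits into a sum over $i$. ∎

Several pari-mutuel marginals behave like a single one on a much larger space. This will let us treat $N$ variables together with two.

**Proposition 3.** *Let $k\ge2$, $n=k^{N-1}$ and $\Gamma=\{1,\dots,k\}^{N-1}\cup\{(0,\dots,0)\}$. Let $h$ be a rank function on $\{0,\dots,k\}^{N-1}\times\mathcal Y$ with*
$$h(A_1\times\dots\times A_{N-1}\times B)=g(B)\prod_iu_k(A_i).$$
*Then the restriction of $h$ to $\Gamma\times\mathcal Y$ satisfies (4), with $\Gamma$ in place of $\mathcal X$.*

*Proof.* Fix $B$ and put $f(A)=h(A\times B)$. Each point has rank $g(B)$. Both $\{1,\dots,k\}^{N-1}$ and the whole grid have rank $n\,g(B)$, hence so does $\Gamma$. Since subsets of skew sets are skew, it remains to show that $f(\Gamma\setminus\{z\})=n\,g(B)$ for each $z\in\{1,\dots,k\}^{N-1}$.

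Let $S$ be the set of points whose addition to $\Gamma\setminus\{z\}$ does not increase $f$. By (2), if $A\subseteq S$, $A\subseteq A'$ and $f(A)=f(A')$, then $A'\subseteq S$.

For each $i$, the box $\{\omega:\omega_i\notin\{0,z_i\}\}$ has the same rank as its intersection with $\{1,\dots,k\}^{N-1}$. It therefore lies in $S$.

Now start at $(0,\dots,0)\in S$ and change the coordinates to those of $z$, one at a time. When coordinate $i$ is changed, we move along a line of $k+1$ points. The current point and the $k-1$ points with $\omega_i\notin\{0,z_i\}$ lie in $S$, and together they have the rank of the line. So the next point lies in $S$. We conclude that $z\in S$. ∎

## 4. Encoding a game in a marginal

### 4.1. Games on products of automata

A *game* consists of:

- disjoint finite state sets $Q_1,\dots,Q_n$, with union $Q$;
- an initial position $t^0\in\prod Q_x$;
- partial injective maps $\delta_{j,i}:Q\to Q$, for $j\in\{1,2\}$ and $1\le i\le K$, which send each $Q_x$ into itself.

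At a position $t=(t_1,\dots,t_n)$, Adam chooses a move $j$ and Eve chooses an answer $i$. The answer is *legal* if every $\delta_{j,i}(t_x)$ is defined. Play then continues from $\delta_{j,i}(t)=(\delta_{j,i}(t_x))_x$. Eve wins if she can give legal answers forever.

A set of positions is *safe* if, from each of its positions and for each $j$, some legal answer leads to a position in the set. The union $W$ of all safe sets is safe, and it is the set of positions from which Eve wins.

A game is *normal* if, for every state $a$ and move $j$, at least two of the values $\delta_{j,i}(a)$ are defined. Any game can be normalised in polynomial time. Repeatedly delete any state at which some move has no defined answer, together with the transitions into it, and then duplicate every answer. No position of $W$ uses a deleted state, so $W$ is unchanged. In particular, if a state of $t^0$ is deleted, Eve loses.

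For the rest of this section, fix a normal game.

### 4.2. The marginal

Put
$$\tau=\prod_x|Q_x|,\qquad D=2\tau,\qquad d=D|Q|,\qquad\beta=3Kd.$$
The set of *labels* is $\Lambda=Q\cup(Q\times\{1,2\})\cup\{\bot,*\}$. We write $\delta_{j,i}(a)=\bot$ when this value is undefined.

**Registers.** There are $K+2$ registers, named $\mathrm{in},\mathrm{out},1,\dots,K$. Register $r$ stands for a vector space of dimension $d_r$, with a subspace of dimension $d_r(\lambda)$ for each label $\lambda$. For $a\in Q$ and $1\le i\le K$, set
$$d_{\rm in}=d_{\rm out}=Kd,\qquad d_i=d,$$
$$d_{\rm in}(a)=d_i(a)=D,\qquad d_{\rm out}(a,j)=D\,|\{i:\delta_{j,i}(a)\ne\bot\}|,\qquad d_1(*)=1.$$
All other values $d_r(\lambda)$ are zero.

**Gates.** A gate has a source register $s$, a set $T$ of target registers, and *links* $\lambda\to(\lambda_r)_{r\in T}$. It stands for an injective linear map that sends the subspace labelled $\lambda$ into the direct sum of those labelled $\lambda_r$. There are $K+3$ gates.

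| Gate | Source | Targets | Links |
|---|---|---|---|
| $\mathrm{move}_j$ $(j=1,2)$ | in | out | $a\to(a,j)$ for $a\in Q$ |
| split | out | $1,\dots,K$ | $(a,j)\to(\delta_{j,1}(a),\dots,\delta_{j,K}(a))$ for $a\in Q$, $j=1,2$ |
| $\mathrm{back}_i$ $(1\le i\le K)$ | $i$ | in | $a\to a$ for $a\in Q$; if $i=1$, also $*\to t^0_x$ for $1\le x\le n$ |

**The space.** Let $\mu=\lceil\log|\Lambda|\rceil$. For each register $r$, take a set $C_r$ of $2\mu$ elements and a further element $v_r$, and put $B_r=C_r\cup\{v_r\}$. Choose distinct $\mu$-element subsets $Z_r(\lambda)\subseteq C_r$, one for each label. The space $\mathcal Y$ is the disjoint union of the blocks $B_r$ and of one element $o_\gamma$ for each gate $\gamma$. Thus
$$|\mathcal Y|=(K+2)(2\mu+1)+K+3.\tag{6}$$

Call $A\subseteq\mathcal Y$ *regular* if, for some gate $\gamma$ with source $s$ and targets $T$, it is contained in one of the sets
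$$o_\gamma B_s,\qquad o_\gamma\cup\bigcup_{r\in T}B_r,\qquad o_\gamma v_sZ_s(\lambda)\cup\bigcup_{r\in T}v_rZ_r(\lambda_r),\tag{7}$$
where $\lambda\to(\lambda_r)$ is a link of $\gamma$. A regular set contains at most one gate element.

**The values.** Given $A\subseteq\mathcal Y$, register $r$ is *full* if $v_r\in A$ or $|A\cap C_r|>\mu$. It is *labelled* $\lambda$ if $A\cap B_r=Z_r(\lambda)$, and it is *blank* otherwise. Let $e_r(A)$ be $d_r$, $d_r(\lambda)$ or $0$ in these three cases.

For a gate $\gamma$ with source $s$ and a target $r$, define $e^\gamma_r(A)$ as follows. For move and back gates, it is $e_s(A)$. For the split gate, it is $d$ if out is full, $d_r(\delta_{j,r}(a))$ if out is labelled $(a,j)$, and $0$ otherwise. Set
$$\rho(A)=\begin{cases}\sum_re_r(A)&\text{if $A$ is regular and has no gate element,}\\[2pt] d_s+\sum_{r\in T}\max\{e_r^\gamma(A),e_r(A)\}&\text{if $A$ is regular and }o_\gamma\in A,\\[2pt] \beta&\text{if $A$ is not regular.}\end{cases}$$

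Let $\mathcal Z$ consist of the singletons $\{v_r\}$ and $\{o_\gamma\}$, the sets $Z_r(\lambda)$, the $(\mu+1)$-element subsets of each $C_r$, and all non-regular sets. For $Z\in\mathcal Z$, put $\kappa_Z(A)=\min\{|A\cap Z|,|Z|-1\}$. Finally, define
$$g(A)=\rho(A)+\beta\sum_{Z\in\mathcal Z}\kappa_Z(A).\tag{8}$$

The essential point is that this table is written down without solving the game. It satisfies the following identities, whoever wins.

**Proposition 4.** *Let $\gamma$ be a gate with source $s$ and targets $T$, and write $o=o_\gamma$.*

(a) *The sets $\{o\}$ and $B_s$ are skew. So are the sets $\{o\}$ and $B_r$, $r\in T$, taken together.*

(b) *For a link $\lambda\to(\lambda_r)$ of $\gamma$, put $Z'=\bigcup_{r\in T}Z_r(\lambda_r)$ and $v'=\{v_r:r\in T\}$. Then*
$$I(Z_s(\lambda);v_s\mid Z'o)=0,\qquad I(v_s;Z'\mid v'o)=0.$$

(c) *For every register $r$ and label $\lambda$, we have $I(v_r;Z_r(\lambda))=d_r(\lambda)$.*

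*Proof.* All sets occurring in these identities are regular. If $Z\in\mathcal Z$ is not regular, then $\kappa_Z(A)=|A\cap Z|$ on regular sets. If $Z$ is a singleton, then $\kappa_Z=0$. Otherwise $\kappa_Z(A)$ depends only on the intersection of $A$ with one $C_r$. In every case $\kappa_Z$ cancels from the identities, so it suffices to check them for $\rho$.

For (a), we have $\rho(o)=d_s$, $\rho(B_r)=d_r$, $\rho(oB_s)=2d_s$ and $\rho(o\cup\bigcup_TB_r)=d_s+\sum_Td_r$.

For (b), inspection of the links shows that $e^\gamma_r\le d_r(\lambda_r)$ when the source is labelled $\lambda$. So adding $Z_s(\lambda)$ to $Z'o$ does not change $\rho$. Nor does adding it to $v_sZ'o$, where the source is already full. This proves the first identity. In the four sets of the second identity all targets are full, so $\rho$ equals $d_s+\sum_Td_r$ on each.

For (c), the three values of $\rho$ involved are $d_r$, $d_r(\lambda)$ and $d_r$. ∎

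### 4.3. From a product to a winning strategy

For a position $t$, let $E(t)$ be the event with sections
$$E(t)_0=\{v_{\rm in}\},\qquad E(t)_x=Z_{\rm in}(t_x)\quad(1\le x\le n).$$

**Proposition 5.** *Let $g$ be given by (8), and suppose that a rank function $h$ satisfies (4). Then $c(E(t^0))\ge1$, and for every position $t$ and move $j$,*
$$c(E(t))\le\sum_{i\ \mathrm{legal}}c\bigl(E(\delta_{j,i}(t))\bigr).\tag{9}$$
*Consequently, $\{t:c(E(t))>0\}$ is a safe set containing $t^0$.*

*Proof.* By (4), $g$ is a rank function, so Proposition 2 applies. Write $c[A;A_x]$ for the value of $c$ on the event with section $A$ at $0$ and section $A_x$ at each $x\ge1$. Put
$$c_r(\lambda_1,\dots,\lambda_n)=c[v_r;Z_r(\lambda_x)].$$

Consider a gate and $n$ of its links $\lambda_x\to(\lambda_{r,x})_{r\in T}$. We claim that
$$c_s(\lambda_1,\dots,\lambda_n)\le\sum_{r\in T}c_r(\lambda_{r,1},\dots,\lambda_{r,n}).\tag{10}$$
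Let $Z_x=Z_s(\lambda_x)$ and $Z'_x=\bigcup_{r\in T}Z_r(\lambda_{r,x})$, and let $o$ and $v'$ be as in Proposition 4. Then
$$\begin{aligned}g(o)+c_s(\lambda_1,\dots,\lambda_n)&=c[v_so;\,Z_xo]\\&\le c[v_so;\,Z_xZ'_xo]\\&=c[v_so;\,Z'_xo]\\&\le c[v_sv'o;\,Z'_xo]\\&=c[v'o;\,Z'_xo]\\&=g(o)+\sum_{r\in T}c_r(\lambda_{r,1},\dots,\lambda_{r,n}).\end{aligned}$$
The first and last lines use Propositions 2(a), 2(c) and 4(a). The inequalities hold because $c$ is non-decreasing. The third line applies Proposition 2(b) to each $x\ge1$ in turn, with $x'=0$. The fifth applies it with $x=0$ and $x'=1$. In both cases the possible increase is zero by Proposition 4(b). This proves (10).

Next, $c_r(\lambda_1,\dots,\lambda_n)=0$ if some $\lambda_x$ is $\bot$. Indeed, emptying section $x$ makes $c$ zero, and restoring it adds at most $I(Z_r(\bot);v_r)=0$.

Applying (10) to $\mathrm{move}_j$ and then to split gives
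$$c(E(t))\le\sum_{i=1}^Kc_i(\delta_{j,i}(t_1),\dots,\delta_{j,i}(t_n)).$$
The terms of illegal answers vanish. Applying (10) to $\mathrm{back}_i$ for each remaining term gives (9).

Finally, let $Z=Z_1(*)$. By Proposition 2,
$$g(Z)=c[Z;Z]\le c[v_1Z;Z]\le c[v_1;Z]+g(v_1Z)-g(v_1).$$
Hence $c_1(*,\dots,*)\ge I(v_1;Z)=1$. Inequality (10) for the links $*\to t^0_x$ now gives $c(E(t^0))\ge1$. ∎

### 4.4. From a winning strategy to a product

For the converse, we represent $g$ by subspaces. The first step is a form of the secret-sharing construction of Ito, Saito and Nishizeki [9].

**Proposition 6.** *Let $\mathbb V$ be a real vector space of dimension $\beta$, and choose a subspace $G_Z\subseteq\mathbb V$ for each $Z\in\mathcal Z$. Put $G(A)=\sum_{Z\in\mathcal Z,\,Z\subseteq A}G_Z$. Then*
$$A\mapsto\dim G(A)+\beta\sum_{Z\in\mathcal Z}\kappa_Z(A)$$
*is a linear rank function.*

*Proof.* Let $\pi_Z$ be a projection of $\mathbb V$ onto $G_Z$. Let $H_Z$ be spanned by vectors $\eta_{Z,y}$, $y\in Z$, subject only to the relation $\sum_y\eta_{Z,y}=0$. In $\mathbb V\oplus\bigoplus_Z(H_Z\otimes\mathbb V)$, define
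$$U_y=\sum_{Z\ni y}\{\pi_Z(u)+\eta_{Z,y}\otimes u:u\in\mathbb V\}.$$

The image of $\sum_{y\in A}U_y$ modulo $\mathbb V$ has dimension $\beta\sum_Z\kappa_Z(A)$. A sum $\sum_{y\in A\cap Z}\eta_{Z,y}\otimes u_y$ vanishes exactly when all $u_y$ are zero, or when $Z\subseteq A$ and all $u_y$ are equal. So the intersection of $\sum_{y\in A}U_y$ with $\mathbb V$ is $G(A)$. Adding the two dimensions proves the claim. ∎

**Proposition 7.** *If Eve wins from $t^0$, then $g$ is a linear rank function.*

*Proof.* We choose subspaces $G_Z$ with $\dim G(A)=\rho(A)$ for all $A$, and apply Proposition 6.

*The subspaces of the states.* Take a basis vector $\varepsilon_t$ for each $t\in W$. For each $x$ and each $a\in Q_x$, take $D-|\{t\in W:t_x=a\}|$ further basis vectors, called *private to $a$*. Each state has between $\tau$ and $2\tau$ private vectors. We have introduced at most $d$ vectors, and we complete them to a basis of a space $V$ of dimension $d$.

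For $a\in Q_x$, let $F(a)$ be spanned by its private vectors and the $\varepsilon_t$ with $t_x=a$. Then $\dim F(a)=D$. Put $F(\bot)=0$.

*The moves.* Fix $j$. Send each $\varepsilon_t$ to $\varepsilon_{\delta_{j,i}(t)}$ in the $i$th summand of $V^K$, where $i$ is a legal answer that stays in $W$.

For each state $a$, choose two answers $i$ for which $\delta_{j,i}(a)$ is defined. The vectors private to $\delta_{j,i}(a)$ in the $i$th summand, for these two answers, number at least $2\tau$. Send the vectors private to $a$ injectively to them.

Since every $\delta_{j,i}$ is injective, distinct basis vectors have been sent to distinct basis vectors. The assignment therefore extends to an isomorphism
$$\varphi_j:V\oplus\mathbb R^{(K-1)d}\to V^K,\qquad\text{with}\quad\varphi_j(F(a))\subseteq\bigoplus_iF(\delta_{j,i}(a)).$$

*The registers and gates.* Let $V_{\rm in}$, $V_{\rm out}$ and $V_i$ be separate copies of $V\oplus\mathbb R^{(K-1)d}$, $V^K$ and $V$. Their direct sum $\mathbb V$ has dimension $\beta$. In the respective copies, put
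$$F_{\rm in}(a)=F(a),\quad F_i(a)=F(a),\quad F_{\rm out}(a,j)=\bigoplus_iF(\delta_{j,i}(a)),\quad F_1(*)=\mathbb R\varepsilon_{t^0}.$$
All other $F_r(\lambda)$ are zero. The last definition is where we use $t^0\in W$. We have $\dim V_r=d_r$ and $\dim F_r(\lambda)=d_r(\lambda)$.

Define $\varphi_\gamma:V_s\to\bigoplus_{r\in T}V_r$ to be $\varphi_j$ for $\mathrm{move}_j$, the natural identification for split, and the inclusion for $\mathrm{back}_i$. Let $\varphi_{\gamma,r}$ be its component in $V_r$. Every link $\lambda\to(\lambda_r)$ satisfies
$$0\subseteq\varphi_{\gamma,r}(F_s(\lambda))\subseteq F_r(\lambda_r)\subseteq\varphi_{\gamma,r}(V_s)\subseteq V_r.\tag{11}$$

Now choose the subspaces $G_Z$ as follows:

- $G_Z=V_r$ if $Z=\{v_r\}$ or $Z$ is a $(\mu+1)$-element subset of $C_r$;
- $G_Z=F_r(\lambda)$ if $Z=Z_r(\lambda)$;
- $G_Z=O_\gamma:=\{u-\varphi_\gamma(u):u\in V_s\}$ if $Z=\{o_\gamma\}$;
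- $G_Z=\mathbb V$ if $Z$ is not regular.

*The dimensions.* If $A$ is not regular, then $G(A)=\mathbb V$, as required. Suppose that $A$ is regular. Register $r$ contributes to $G(A)$ a subspace $L_r$ equal to $V_r$, $F_r(\lambda)$ or $0$, according as it is full, labelled $\lambda$ or blank. Thus $\dim L_r=e_r(A)$, which settles the case without a gate element.

Suppose that $o_\gamma\in A$. The space $O_\gamma$ has dimension $d_s$, and it is the kernel of the map $(u,u')\mapsto\varphi_\gamma(u)+u'$ on $V_s\oplus\bigoplus_TV_r$. Hence
$$\dim G(A)=d_s+\dim\Bigl(\varphi_\gamma(L_s)+\bigoplus_{r\in T}L_r\Bigr).$$
For every gate, $\varphi_\gamma(L_s)$ is the direct sum of the spaces $\varphi_{\gamma,r}(L_s)$, whose dimensions are $e_r^\gamma(A)$.

Moreover, $\varphi_{\gamma,r}(L_s)$ and $L_r$ are nested. One of them is zero if $A$ lies in one of the first two sets of (7), and both belong to the chain (11) if $A$ lies in the third. Their sum thus has dimension $\max\{e_r^\gamma(A),e_r(A)\}$. This gives $\dim G(A)=\rho(A)$. ∎

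Combining Propositions 1, 3, 5 and 7 yields the equivalence we were after.

**Corollary 8.** *Let $n=k^{N-1}$ with $k\ge2$. Eve wins from $t^0$ if and only if $g$ is a rank function and the $N$ marginals $u_k,\dots,u_k,g$ have a 2-monotone product.*

## 5. The cost of 2-monotone products

### 5.1. From machines to games

Distributing the tape of a machine among automata is a standard technique going back to Kozen [11]. See [1, 16] for related unconditional lower bounds on games and tree automata. We give the details because we need injective transitions.

Let $M$ be an alternating machine with a read-only input $w$ and one work tape, of which it uses at most $nb$ cells. We may assume that it has two numbered transitions, possibly equal, in every non-accepting control state and for all scanned symbols. Rejecting states loop forever.

Cut the work tape into $n$ blocks of $b$ cells. A state of $Q_x$ records the control state, both head positions and the contents of block $x$. Thus
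$$|Q|=O\bigl(n^2b\,(|w|+2)\bigr)\,2^{O(b)}.\tag{12}$$

An answer of Eve announces a control state, the two scanned symbols and a number $j'\in\{1,2\}$. It is defined at a state of $Q_x$ if the announced control state is not accepting and the announcement agrees with $w$ and with everything that state records. The state is then updated by transition $j$ if the control state is existential, and by transition $j'$ if it is universal. Updates that would move a head off its tape are undefined.

The number of answers depends only on $M$. Each $\delta_{j,i}$ is injective, because $(j,i)$ determines the old control state, the head moves and the overwritten symbol.

At a position describing a configuration, only truthful announcements are legal, since some automaton holds the scanned work cell. Adam therefore makes the existential choices, Eve makes the universal ones, and she loses exactly when an accepting state is reached. Let $t^0$ describe the initial configuration. Then *Eve wins from $t^0$ if and only if $M$ does not accept $w$.*

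### 5.2. Deciding whether a product exists

**Theorem 1.** *Fix $N\ge2$, and let $N$ 2-monotone marginals be given as full tables.*

(a) *One can decide whether they have a 2-monotone product, and tabulate one if they do, in time $2^{O(|\Omega|)}\ell^{O(1)}$.*

(b) *The decision problem is complete for $\mathsf T_N$ under polynomial-time many-one reductions.*

(c) *There is $\alpha>0$, depending on $N$, such that no deterministic algorithm solves it in time $2^{\alpha\log^N\ell}\ell^{O(1)}$. In particular, none solves it in time $2^{\alpha|\Omega|}\ell^{O(1)}$.*

*The lower bounds hold even when all marginals but the last are pari-mutuel models $u_k$. If $N$ is part of the input, the problem is EXPTIME-hard, even when all marginals but the last equal $u_2$.*

*Proof.* (a) Let $\mathcal X_N$ be the largest space. To compute $\underline P_{SI}(E)$, enumerate the extreme points of the first $N-1$ marginals and take a Choquet integral with respect to the last. The number of choices is at most
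$$\prod_{i<N}|\mathcal X_i|!\le2^{|\mathcal X_N|\sum_{i<N}|\mathcal X_i|}\le2^{|\Omega|}.$$
Definition 1 is then a linear program with $2^{|\Omega|}$ unknowns and $2^{O(|\Omega|)}$ constraints.

(b) Membership follows from (a) and $|\Omega|\le\log^N\ell$.

Let $L\in\mathsf T_N$. Its complement is accepted by an alternating machine in space $O(\log^N|w|)$. Build the game of Section 5.1 with
$$k=\max\{2,\lceil\log|w|\rceil\},\qquad n=k^{N-1},\qquad b=O(k),$$
and normalise it. Eve wins exactly when $w\in L$.

By (12), $|Q|$ is polynomial in $|w|$. Since $K$ is constant, (6) gives $|\mathcal Y|=O(\log|w|)$. The table (8) thus has polynomially many entries, each with $O(n\log|w|)$ bits. We can compute it, and test whether it is a rank function, in polynomial time.

If normalisation deletes an initial state, or if the test fails, then Eve loses and we output the negative instance of Section 2.2. Otherwise we output the marginals specified by $u_k,\dots,u_k,g$. By Corollary 8, the output has a 2-monotone product exactly when $w\in L$.

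(c) Apply this reduction to a language $L\in\mathsf T_N$ that cannot be decided in time $O(2^{\log^N|w|})$. For some constant $a$, the output length satisfies $\ell\le|w|^a$ for all long $w$. With $\alpha=1/(2a^N)$, an algorithm as in (c) would decide $L$ in time $2^{\frac12\log^N|w|}|w|^{O(1)}$. Since $N\ge2$, this is a contradiction.

For the last assertion, the complement of a language in EXPTIME is accepted in alternating space $s$, with $s$ polynomial in $|w|$. Take $k=2$, $b=1$ and the least $N\ge2$ with $n=2^{N-1}\ge s$. Then $n$ and $|Q|$ are polynomial in $|w|$, and the same reduction applies. ∎

### 5.3. Evaluating a product that is known to exist

One might still hope for a simple formula that gives a product whenever there is one, without revealing whether there is. The next result excludes this too.

**Theorem 2.** *Fix $N\ge2$. There are constants $\alpha,\alpha'>0$ such that no deterministic algorithm performs the following task in time $2^{\alpha\log^N\ell}\ell^{O(1)}$, and hence none does so in time $2^{\alpha|\Omega|}\ell^{O(1)}$.*

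*The input consists of the tables of $N$ marginals that are promised to have a 2-monotone product, and of an event $E$. The output must be within $2^{-\alpha'|\Omega|}$ of $\underline P(E)$ for some 2-monotone product $\underline P$, which may depend on $E$.*

*This holds even when all marginals but the last are pari-mutuel models $u_k$.*

*Proof.* Take $L$ as in the proof of Theorem 1(c). Let $M_1$ accept the complement of $L$ and let $M_2$ accept $L$, both in alternating space $O(\log^N|w|)$. Let $M$ begin with a universal choice between running $M_1$ and running $M_2$.

The machine $M$ accepts no input, so Eve always wins the corresponding game. The marginals built as in Theorem 1(b) therefore always have a 2-monotone product.

Let $t^1$ and $t^2$ describe the initial configurations of $M_1$ and $M_2$. Exactly one of them lies in $W$, and it is $t^1$ if and only if $w\in L$. If normalisation deletes a state of either position, we know the answer already. Assume that it does not.

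Take any 2-monotone product, put $h=n\,g(\mathcal Y)\overline P$, and identify $\{0,\dots,n\}$ with the set $\Gamma$ of Proposition 3. At $t^0$, two legal answers lead to $t^1$ and two lead to $t^2$. Proposition 5 gives
$$1\le2c(E(t^1))+2c(E(t^2)),$$
and it also gives $c(E(t))=0$ for $t\notin W$. Hence $c(E(t^1))\ge1/2$ if $w\in L$, and $c(E(t^1))=0$ otherwise.

By (5),
$$\underline P\bigl(E(t^1)^c\bigr)=1-\frac{\sum_xg(E(t^1)_x)}{n\,g(\mathcal Y)}+\frac{c(E(t^1))}{n\,g(\mathcal Y)}.$$
The first two terms can be read from the input. An approximation with error below $1/(4n\,g(\mathcal Y))$ therefore decides whether $w\in L$.

Now $g(\mathcal Y)\le\beta(1+|\mathcal Y|2^{|\mathcal Y|})$ and $\log\beta=O(n|\mathcal Y|)=O(|\Omega|)$. So an error of $2^{-\alpha'|\Omega|}$ is small enough for a suitable constant $\alpha'$. We conclude as in Theorem 1(c). ∎

**Remark 1.** For two variables, the exact independence models are all cheaper to evaluate on an event.

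- Epistemic irrelevance needs $|\mathcal X|$ table look-ups and one Choquet integral.
- Epistemic independence is a linear program with $|\mathcal X||\mathcal Y|$ unknowns and $O(|\mathcal X|2^{|\mathcal Y|}+|\mathcal Y|2^{|\mathcal X|})$ constraints, so its cost is polynomial in $\ell$.
- Strong independence needs at most $|\mathcal X|!$ Choquet integrals, hence time $\ell^{O(\log\log\ell)}$.

By Theorem 2, evaluating a 2-monotone product is not possible in time $O(\ell^{\alpha\log\ell})$.

**Remark 2.** The direction from products to strategies used only the factorisation (3). Both theorems therefore hold for tensor products of polymatroids, the upper bound being again a linear program. By Proposition 1(b), for $N=2$ they also hold if the product must outer-approximate both epistemic irrelevance models, as intended in [6].

## 6. An illustrative example

A simple game shows how the construction bears on the storage count of [6, Section 6.2].

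Take $n=2k$ automata. The first $k$ store a word $z\in\{0,1\}^{k^2}$ in blocks of $k$ bits, and the other $k$ store a word $z'$ in the same way. Each automaton also stores a pointer modulo $k^2$.

Adam's two moves are "keep" and "flip". Eve announces a bit, and each announcement is available twice, so $K=4$. An automaton holding the bit under the pointer refuses a wrong announcement, and otherwise keeps or flips that bit. All pointers then advance. This game is normal and its transitions are injective. Initially, both words and all pointers are zero.

Write $t(z,z')$ for the position with words $z,z'$ and all pointers at zero. Eve wins from it exactly when $z=z'$. In particular, the marginals $u_{2k}$ and $g$ have a 2-monotone product. Their spaces have sizes $|\mathcal X|=2k+1$ and, by (6), $|\mathcal Y|=12k+O(\log k)$.

**Proposition 9.** *Every 2-monotone product of these marginals has at least $2^{k^2}-2$ focal sets.*

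*Proof.* From the initial position, Adam can force play to reach any $t(z,z)$. Every safe set containing $t^0$ thus contains all these positions, and it contains no $t(z,z')$ with $z\ne z'$. By Proposition 5, the matrix with entries $c(E(t(z,z')))$ is diagonal with positive diagonal. Its rank is $2^{k^2}$.

If $m$ is the Möbius inverse of the product, then
$$c(E)=\Bigl(\sum_xg(E_x)-n\,g(\mathcal Y)\Bigr)+n\,g(\mathcal Y)\sum_Sm(S)\,\mathbf 1[S\cap E=\emptyset].$$
For $E=E(t(z,z'))$, the bracket is a function of $z$ plus a function of $z'$, so it contributes rank at most two. Each indicator is a function of $z$ times a function of $z'$, so each focal set contributes rank at most one. ∎

Every product therefore has at least $2^{(1/24-o(1))|\mathcal X||\mathcal Y|}$ focal sets, whereas Möbius independence has at most $2^{|\mathcal X|+|\mathcal Y|}$.

## 7. Conclusions

We have asked whether a conservative 2-monotone joint model with the correct marginals can be obtained at a cost comparable to the size of the marginal tables. For deterministic algorithms and general 2-monotone marginals, it cannot. The linear program over all joint events is optimal up to the constant in the exponent, even if a product is known to exist and only one of its values is wanted. Theorem 2 also covers any method that returns a 2-monotone outer approximation of the strong product with the least possible loss on the marginals, since such a method returns a product whenever there is one.

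These are worst-case results. They rely on one purpose-built marginal, on keeping the marginals exactly and, for evaluation, on an exponentially small error. They do not affect random set independence for belief functions. Two questions remain open here: the cost when a fixed loss on the marginals is tolerated, and the cost when all marginals are simple models such as probability intervals.
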